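\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CGW}{\mathsf{CGW}}
\newcommand{\UGW}{\mathsf{UGW}}
\newcommand{\HGW}{\mathsf{HGW}}
\newcommand{\GWFR}{\mathsf{GWFR}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Mm}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\define}[1]{\textbf{#1}}

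\title{Geodesics and a Dynamic Formulation for\\ Unbalanced Gromov-Wasserstein Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein-Fisher-Rao distance has three equivalent definitions: by a cost on a metric cone, by entropic penalties on the marginals, and by a least action principle. The first two have Gromov-Wasserstein counterparts, the conic distance (CGW) and the unbalanced divergence (UGW) of S\'ejourn\'e, Vialard and Peyr\'e. We construct the third and use it to determine how the other two are related. Starting from the semi-coupling description of CGW due to Antony Oliver, Hartman and Needham, we prove that the length metric of CGW on measure networks is given by a Benamou-Brenier formula, in which node masses and edge weights evolve together, and that geodesics always exist. This metric agrees with UGW up to a factor of $\sqrt3$, for all networks and all values of the mass parameter. CGW itself is far from geodesic: two metric measure spaces are joined by a CGW geodesic only if they differ by a rescaling of mass. We also find the sharp threshold below which a geodesic can be supported on the product of the two node sets, and we show that Sturm's lower curvature bound has no analogue in this geometry.
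\end{abstract}

\section{Introduction}

The \emph{Wasserstein-Fisher-Rao} (WFR) or \emph{Hellinger-Kantorovich} distance extends optimal transport to measures of different total mass~\cite{CPSV1,CPSV2,KMV,LMS}. Its theory rests on the equivalence of three formulations. The \emph{conic} formulation gives the triangle inequality. The \emph{entropic} formulation, which penalizes the marginals by Kullback-Leibler divergences, is the basis of most solvers. The \emph{dynamic} formulation, a Benamou-Brenier formula~\cite{BB} with a growth term, provides geodesics and a Riemannian structure.

The \emph{Gromov-Wasserstein} (GW) distance~\cite{Memoli} compares measures on different spaces. More generally, it compares \emph{measure networks} $\N_X=(X,\mu_X,\omega_X)$, where $\omega_X$ is a kernel of edge weights~\cite{CM}. S\'ejourn\'e, Vialard and Peyr\'e~\cite{SVP} carried the conic and entropic formulations over to the GW setting, where they give two different objects. The \emph{conic GW distance} $\CGW$ is a metric. The \emph{unbalanced GW divergence} $\UGW$ is an upper bound for it which is suited to Sinkhorn-type algorithms. Antony Oliver, Hartman and Needham~\cite{AHN} recently expressed $\CGW$ through semi-couplings and extended it to measure networks, as the GW version of the WFR distance.

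The dynamic formulation has been missing from this picture. Both the WFR distance and the GW distance are geodesic, and Sturm~\cite{Sturm} proved that the latter is nonnegatively curved. De Ponti and Mondino~\cite{DM} pointed out that the length and geodesic properties of $\CGW$ had not been studied, and these properties are not treated in~\cite{AHN}. We settle them here. The answer also identifies what $\UGW$ measures.

To state it, let $\delta>0$ be the parameter which sets the price of changing mass. Define the \emph{Gromov-Wasserstein-Fisher-Rao distance} $\GWFR_\delta(\N_X,\N_Y)$ to be the infimum of the $\CGW_\delta$-lengths of curves from $\N_X$ to $\N_Y$. We prove that
\begin{equation}\label{eq:introBB}
\GWFR_\delta(\N_X,\N_Y)^2=\min\int_0^1\!\!\iint\Big(|\partial_t w_t(q,q')|^2+\delta^2\big(\alpha_t(q)+\alpha_t(q')\big)^2\Big)\dd\mu_t(q)\dd\mu_t(q')\dd t,
\end{equation}
where the minimum is over evolving networks $(Q,\mu_t,w_t)$ from $\N_X$ to $\N_Y$, with growth rate $\alpha$ given by $\partial_t\mu_t=\alpha_t\mu_t$. We then prove that
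\begin{equation}\label{eq:introUGW}
\tfrac1{\sqrt3}\,\UGW_\delta\;\le\;\GWFR_\delta\;\le\;\sqrt3\,\UGW_\delta ,
\end{equation}
with no restriction on $\delta$, on the masses or on the size of the kernels. Thus $\UGW$, which was introduced as a computable substitute for $\CGW$, is the geodesic distance of $\CGW$ up to an absolute constant. By contrast, no such comparison holds between $\UGW$ and $\CGW$ itself.

The closest earlier results are the following. De Ponti and Mondino~\cite{DM} built a geodesic unbalanced distance by minimizing the WFR distance over isometric embeddings into a common space. That construction extends Sturm's $\mathbf D$-distance rather than the GW distance. Zhang, Goldfeld, Greenewald, Mroueh and Sriperumbudur~\cite{Zhang} proved a Benamou-Brenier formula for the length metric of the balanced inner product GW distance on $\R^d$. Bauer, M\'emoli, Needham and Nishino~\cite{BMNN} characterized geodesics and curvature bounds for GW distances between kernels with values in any Polish metric space. Although $\CGW$ compares cone-valued kernels, their theorems do not apply to it. The radial part of such a kernel must be a product $r(q)r(q')$, because mass belongs to nodes, and interpolating each edge along a geodesic of the cone destroys this form. The product constraint is the main difficulty throughout.

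The contributions are organized as follows.

\smallskip
\noindent{\bf Section~\ref{sec:background}} fixes notation and recalls the two static formulations.

\smallskip
\noindent{\bf Section~\ref{sec:dynamic}} constructs the dynamic formulation.
\begin{itemize}[leftmargin=*]
\item {\bf Benamou-Brenier Formula.} Theorem~\ref{thm:BB} proves \eqref{eq:introBB} and the existence of geodesics, for arbitrary bounded measurable kernels. It also rewrites \eqref{eq:introBB} as a quadratic problem with an explicit cost.
\end{itemize}

\noindent{\bf Section~\ref{sec:UGW}} relates it to the entropic formulation.
\begin{itemize}[leftmargin=*]
\item {\bf Global Comparison.} Theorem~\ref{thm:UGW} proves \eqref{eq:introUGW}.
\item {\bf A Common Length Structure.} Theorem~\ref{thm:chains} shows that $\CGW$ and $\UGW$ generate exactly the same geodesic distance, and that this distance is the infimal convolution of a Hellinger distance with the GW distance.
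\end{itemize}

\noindent{\bf Section~\ref{sec:geodesics}} studies the resulting geometry.
\begin{itemize}[leftmargin=*]
\item {\bf Semi-Coupling Formulation.} If $|\omega_X-\omega_Y|\le\pi\delta$, there is a geodesic given by a curve of measures on $X\times Y$ whose endpoints form a semi-coupling. The constant $\pi\delta$ is sharp (Theorem~\ref{thm:semi}).
\item {\bf CGW Is Not Geodesic.} For metric measure spaces, $\CGW<\GWFR$ unless the spaces differ by a rescaling of mass (Theorem~\ref{thm:nogeo}). The ratio can be arbitrarily large (Proposition~\ref{prop:gap}).
\item {\bf Curvature.} $\GWFR$ has no lower Alexandrov curvature bound (Theorem~\ref{thm:curv}).
\end{itemize}

\section{Background on Unbalanced Gromov-Wasserstein Distances}\label{sec:background}

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item Spaces are Polish, and maps and measures are Borel. We write $\Mm(X)$ for the finite positive measures on $X$ and $|\mu|$ for total mass. The marginals of $\gamma\in\Mm(X\times Y)$ are $\gamma_X$ and $\gamma_Y$.
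\item If $\mu=f\lambda$ and $\nu=g\lambda$, then $\sqrt{\mu\nu}\coloneqq\sqrt{fg}\,\lambda$. We set $\KL(\mu|\nu)=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\dd\mu-|\mu|+|\nu|$ if $\mu\ll\nu$, and $+\infty$ otherwise.
\item A \define{measure network} is a triple $\N_X=(X,\mu_X,\omega_X)$ with $\mu_X\in\Mm(X)$ and $\omega_X:X^2\to[0,\infty)$ bounded. It is an \define{mm-space} if $\omega_X$ is a complete metric inducing the topology of $X$. Its mass is $m_X=|\mu_X|$, and $\Nb_X=(X,\bar\mu_X,\omega_X)$ is its normalization to mass one. Masses are assumed positive, except that a curve is allowed to pass through mass zero.
\item In a double integral, a prime denotes evaluation at the second variable. We put
\[
\Delta=|\omega_X(x,x')-\omega_Y(y,y')|,\qquad \dis(\gamma)=\|\Delta\|_{\mathrm L^2(\gamma\otimes\gamma)}.
\]
Two networks are \define{weakly isomorphic} if some $\gamma$ with marginals $\mu_X,\mu_Y$ has $\dis(\gamma)=0$.
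\item On a finite measure space $(Q,\lambda)$, the symbol $\|\cdot\|$ denotes the norm of $\mathrm L^2(\lambda)$ or $\mathrm L^2(\lambda\otimes\lambda)$.
\end{itemize}

\subsection{The Conic and Entropic Formulations}

\begin{convention}
We take $\delta=1/2$ and drop the subscript. For each distance $\mathsf D$ below, $\mathsf D_\delta$ is obtained by dividing both kernels by $2\delta$ and multiplying the result by $2\delta$. All statements therefore transfer to every $\delta>0$.

We fix a nonincreasing $\Omega:[0,\infty)\to[0,1]$ such that $(r^2+s^2-2rs\,\Omega(|u-v|))^{1/2}$ is a metric between the points $[u,r]$ and $[v,s]$ of the cone over $\R$. Writing $\varphi=2(1-\Omega)$, we assume
\begin{equation}\label{eq:Omega}
\Omega(z)\ge\cos\min(z,\pi/2),\qquad \lim_{z\to0}\varphi(z)/z^2=1 .
\end{equation}
In particular $\varphi(z)\le\min(z^2,2)$. The standard choices $\cos\min(z,\pi/2)$ and $e^{-z^2/2}$ qualify~\cite{LMS}. The choice $e^{-z^2}$ of~\cite{AHN} gives $\sqrt2$ times the distance for $e^{-z^2/2}$ with parameter $\delta/\sqrt2$.
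\end{convention}

\begin{definition}[Conic GW Distance \cite{SVP,AHN}]
A \define{semi-coupling} is a pair $\gamma_0,\gamma_1\in\Mm(X\times Y)$ with $(\gamma_0)_X=\mu_X$ and $(\gamma_1)_Y=\mu_Y$. With the supremum taken over semi-couplings,
\[
\CGW(\N_X,\N_Y)^2\coloneqq m_X^2+m_Y^2-2\sup\iint\Omega(\Delta)\dd\sqrt{\gamma_0\gamma_1}\dd\sqrt{\gamma_0\gamma_1}.
\]
\end{definition}

This expression, and the triangle inequality for it, are established in \cite[Section 3]{AHN}. It vanishes on weakly isomorphic pairs.

\begin{definition}[Unbalanced GW Divergence \cite{SVP}]
We set $\UGW(\N_X,\N_Y)^2\coloneqq\inf\mathbf J(\gamma)$, where $\gamma$ ranges over $\Mm(X\times Y)$ and
\[
\mathbf J(\gamma)=\dis(\gamma)^2+\KL(\gamma_X\otimes\gamma_X|\mu_X\otimes\mu_X)+\KL(\gamma_Y\otimes\gamma_Y|\mu_Y\otimes\mu_Y).
\]
\end{definition}

In~\cite{SVP} the names CGW and UGW refer to the squared quantities. The last assertion of the next lemma is proved there for mm-spaces.

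\begin{lemma}\label{lem:entropy}
For a probability measure $\gamma$, let $\mathbf E(\gamma)=\dis(\gamma)^2+2\KL(\gamma_X|\bar\mu_X)+2\KL(\gamma_Y|\bar\mu_Y)$. Then
\begin{equation}\label{eq:UGWE}
\UGW(\N_X,\N_Y)^2=m_X^2+m_Y^2-2m_Xm_Y\exp\big(-\tfrac12\inf\mathbf E\big).
\end{equation}
For $\mathsf D\in\{\CGW,\UGW\}$ we have
\begin{equation}\label{eq:scaling}
\mathsf D(\N_X,\N_Y)^2=(m_X-m_Y)^2+m_Xm_Y\,\mathsf D(\Nb_X,\Nb_Y)^2 .
\end{equation}
If $\Omega(z)=e^{-z^2/2}$, then $\CGW\le\UGW$.
\end{lemma}

\begin{proof}
For a probability measure $\gamma$,
\[
\mathbf J(s\gamma)=s^2\mathbf E(\gamma)+2s^2\log\frac{s^2}{m_Xm_Y}-2s^2+m_X^2+m_Y^2 .
\]
The minimum is at $s^2=m_Xm_Ye^{-\mathbf E(\gamma)/2}$, which gives \eqref{eq:UGWE}, and hence \eqref{eq:scaling} for $\UGW$. For $\CGW$, divide $\gamma_0$ by $m_X$ and $\gamma_1$ by $m_Y$, as in \cite[Section 4.1]{AHN}.

For the last claim we may take both masses to be one. Let $\mathbf E(\gamma)<\infty$, and write $\gamma_X=f\mu_X$ and $\gamma_Y=g\mu_Y$. The pair $(\gamma/f,\gamma/g)$ can be increased to a semi-coupling, and then $\sqrt{\gamma_0\gamma_1}\ge\gamma/\sqrt{fg}$. Jensen's inequality gives $\iint e^{-\Delta^2/2}(fgf'g')^{-1/2}\dd\gamma\dd\gamma\ge e^{-\mathbf E(\gamma)/2}$.
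\end{proof}

\subsection{Lifts and Gluing}

A \define{lift} of $\N_X$ to a finite measure space $(Q,\lambda)$ is a pair of maps $x:Q\to X$ and $a:Q\to[0,\infty)$ with $x_\#(a^2\lambda)=\mu_X$. We call $a$ its \define{radius}. We will use the gluing argument of \cite[Section 3.2]{AHN} in the following iterated form.

\begin{lemma}\label{lem:lifts}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $(x,a)$ and $(y,b)$ are lifts of $\N_X$ and $\N_Y$ to the same space, then
\begin{equation}\label{eq:liftcost}
\CGW(\N_X,\N_Y)^2\le\iint\big((aa'-bb')^2+aa'bb'\varphi(\Delta)\big)\dd\lambda\dd\lambda .
\end{equation}
\item Consider a finite sequence of networks, with a semi-coupling $(\gamma_0,\gamma_1)$ for each consecutive pair. All the networks have lifts to one space such that consecutive lifts $(x,a)$, $(y,b)$ satisfy
\[
(x,y)_\#(ab\lambda)=\sqrt{\gamma_0\gamma_1},\qquad (x,y)_\#(\mathbf 1_{\{a>0\}}b^2\lambda)\le\gamma_1 .
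\]
In particular, \eqref{eq:liftcost} can be made arbitrarily close to an equality for all consecutive pairs at once.
\end{enumerate}
\end{lemma}

\begin{proof}
The right side of \eqref{eq:liftcost} equals $m_X^2+m_Y^2-2\iint\Omega(\Delta)\,ab\,a'b'\dd\lambda\dd\lambda$. The images of $a^2\lambda$ and $b^2\lambda$ under $(x,y)$ form a semi-coupling $(\gamma_0,\gamma_1)$. The conditional Cauchy-Schwarz inequality gives $(x,y)_\#(ab\lambda)\le\sqrt{\gamma_0\gamma_1}$, and (a) follows because $\Omega\ge0$.

We prove (b) by induction. Let $(x,a)$ be the last lift constructed, and let $\N_Y$ be the next network. Disintegrate $\gamma_0=\mu_X(\mathrm dx)k(x,\mathrm dy)$, and write the Lebesgue decomposition $\gamma_1=h^2\gamma_0+\gamma^\perp$. Replace $Q$ by $(Q\times Y)\sqcup Y$, with the measure $\lambda(\mathrm dq)k(x(q),\mathrm dy)$ on the first part and $(\gamma^\perp)_Y$ on the second. Pull the earlier lifts back to the first part, and give them radius zero on the second. Let $y$ be the $Y$-coordinate, and set $b=a\,h(x,y)$ on the first part and $b=1$ on the second. Then $(y,b)$ is a lift of $\N_Y$. The two images in (b) are $h\gamma_0$ and $h^2\gamma_0$, and the relations between the earlier lifts are unchanged.
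\end{proof}

\section{The Gromov-Wasserstein-Fisher-Rao Distance}\label{sec:dynamic}

\subsection{Dynamic Formulation}

Curves of networks are always continuous for $\CGW$, and their lengths are measured with $\CGW$.

\begin{definition}[GWFR Distance]
$\GWFR(\N_X,\N_Y)$ is the infimum of the lengths of curves of measure networks from $\N_X$ to $\N_Y$.
\end{definition}

Let $\Hs$ be the set of nonnegative functions $t\mapsto r_t$ in $H^1([0,1])$, and put $\|r\|_\Hs^2=r_0^2+\int_0^1\dot r_t^2\dd t$. We call its elements \define{profiles}; the mass of a node at time $t$ will be $r_t^2$. Note that $\max r\le\sqrt2\|r\|_\Hs$, and that a product of profiles is a profile.

\begin{definition}[Flow]
A \define{flow} from $\N_X$ to $\N_Y$ consists of a finite measure space $(Q,\lambda)$ and the following data:
\begin{itemize}[leftmargin=*]
\item a map $r:Q\to\Hs$ with $\int\|r\|_\Hs^2\dd\lambda<\infty$, for which we write $\rho_t(q,q')=r_t(q)r_t(q')$;
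\item a bounded $w:[0,1]\times Q^2\to[0,\infty)$ such that, for each $(q,q')$, the function $t\mapsto w_t$ is locally absolutely continuous on $\{t\in[0,1]:\rho_t>0\}$;
\item lifts $(x,r_0)$ of $\N_X$ and $(y,r_1)$ of $\N_Y$, with $w_0=\omega_X(x,x')$ and $w_1=\omega_Y(y,y')$.
\end{itemize}
Its network at time $t$ is $\N_t=(Q,r_t^2\lambda,w_t)$. Its \define{action} is $\int_0^1g_t\dd t$, where
\[
g_t=\|\dot\rho_t\|^2+\|\rho_t\dot w_t\|^2
\]
and $\rho\dot w$ is read as zero where $\rho=0$.
\end{definition}

Taking $\mu_t=r_t^2\lambda$ and $\alpha=2\dot r/r$ turns the action into the integral in \eqref{eq:introBB}. The weight of an edge may change freely while one of its nodes has no mass.

The weights can be optimized out. For $\rho\in\Hs$ and $\theta\ge0$, define
\[
W(\rho)=\begin{cases}\big(\int_0^1\rho_t^{-2}\dd t\big)^{-1}&\text{if }\min\rho>0,\\0&\text{otherwise,}\end{cases}
\qquad
A_\theta(\rho)=\int_0^1\dot\rho_t^2\dd t+\theta^2\,W(\rho).
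\]

\begin{definition}[Growth Plan]
A \define{growth plan} is a measure $\Lambda\in\Mm(X\times Y\times\Hs)$ such that $\int\|r\|_\Hs^2\dd\Lambda<\infty$ and the coordinates $(x,r_0)$ and $(y,r_1)$ are lifts of $\N_X$ and $\N_Y$. Its cost is
\[
\mathbf S(\Lambda)=\iint A_\Delta(rr')\dd\Lambda(x,y,r)\dd\Lambda(x',y',r').
\]
\end{definition}

\begin{theorem}[Benamou-Brenier Formula]\label{thm:BB}
For any measure networks $\N_X$ and $\N_Y$,
\[
\GWFR(\N_X,\N_Y)^2=\min_{\textnormal{flows}}\int_0^1g_t\dd t=\min_{\textnormal{growth plans}}\mathbf S(\Lambda).
\]
In particular, $\GWFR$ does not depend on $\Omega$. It is a geodesic metric on weak isomorphism classes: every optimal flow satisfies $\GWFR(\N_s,\N_t)=|t-s|\,\GWFR(\N_X,\N_Y)$.
\end{theorem}

We first show that flows give curves. We then recover a growth plan from a minimizing sequence of curves.

\subsection{Constructing Curves}

Each $\rho\in\Hs$ determines a nondecreasing \define{clock} $\tau$ with $\tau_0=0$ and $\tau_1=1$. If $\min\rho>0$, set $\tau_t=W(\rho)\int_0^t\rho_s^{-2}\dd s$. Otherwise let $t_*$ be the first zero of $\rho$, and let $\tau$ be the indicator function of $[t_*,1]\setminus\{0\}$. In both cases $\int\rho^2\dot\tau^2\dd t=W(\rho)$.

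\begin{lemma}\label{lem:planar}
The planar curve $z_t=\rho_te^{i\theta\tau_t}$ belongs to $H^1$, and $\int|\dot z|^2\dd t=A_\theta(\rho)$. Consequently
\[
A_\theta(\rho)\ge|\rho_0-\rho_1e^{i\theta}|^2,
\]
and equality implies $\rho_t=|(1-t)\rho_0+t\rho_1e^{i\theta}|$ for all $t$. Moreover, if $w$ is locally absolutely continuous on $\{\rho>0\}$, then $\int\rho^2\dot w^2\dd t\ge|w_1-w_0|^2W(\rho)$.
\end{lemma}

\begin{proof}
The clock can jump only at a zero of $\rho$. Hence $z\in H^1$, with $|\dot z|^2=\dot\rho^2+\theta^2\rho^2\dot\tau^2$. The affine segment is the unique minimizer of energy among planar curves with given endpoints. The last claim is the Cauchy-Schwarz inequality if $\min\rho>0$, and is trivial otherwise.
\end{proof}

\begin{lemma}\label{lem:flows}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every flow gives a growth plan whose cost is at most its action. Every growth plan $\Lambda$ gives a flow of action $\mathbf S(\Lambda)$, called its \define{canonical flow}.
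\item For a flow of finite action, $t\mapsto\N_t$ is a curve. Its length on $[s,t]$ is at most $\big((t-s)\int_s^tg\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a flow, take $\Lambda=(x,y,r)_\#\lambda$ and use the last claim of Lemma~\ref{lem:planar}. Given $\Lambda$, take $Q=X\times Y\times\Hs$, $\lambda=\Lambda$ and
\[
w_t=(1-\tau_t)\,\omega_X(x,x')+\tau_t\,\omega_Y(y,y'),
\]
where $\tau$ is the clock of $rr'$. This proves (a).

For (b), apply Lemma~\ref{lem:planar} to the interval $[s,t]$, rescaled to unit length, with $\theta=\min(|w_t-w_s|,\pi/2)$. Together with \eqref{eq:Omega}, this gives
\[
(\rho_s-\rho_t)^2+\rho_s\rho_t\,\varphi(|w_t-w_s|)\le|\rho_s-\rho_te^{i\theta}|^2\le(t-s)\int_s^t(\dot\rho^2+\rho^2\dot w^2).
\]
By \eqref{eq:liftcost}, $\CGW(\N_s,\N_t)^2\le(t-s)\int_s^tg$. Now sum over a partition and apply Cauchy-Schwarz.
\end{proof}

We also need three elementary families of curves. The third uses the cone structure \eqref{eq:scaling} in the way that \cite{LM} does for the WFR distance.

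\begin{lemma}\label{lem:curves}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mu,\nu$ are probability measures and $\theta=\arccos|\sqrt{\mu\nu}|$, then $(X,\mu,\omega)$ and $(X,\nu,\omega)$ are joined by a curve of probability networks of length at most $\sqrt2\,\theta$.
\item If $\gamma$ is a probability measure on $X\times Y$, then $(X,\gamma_X,\omega_X)$ and $(Y,\gamma_Y,\omega_Y)$ are joined by a curve of probability networks of length at most $\dis(\gamma)$.
\item Suppose that $\Nb_X$ and $\Nb_Y$ are joined by a curve of probability networks of length at most $\ell<\pi$. Then $\N_X$ and $\N_Y$ are joined by a curve whose squared length is at most
\[
(m_X-m_Y)^2+m_Xm_Y(2-2\cos\ell).
\]
\end{enumerate}
The value $\ell=\pi/\sqrt2$ is always admissible in (c), so $\GWFR(\N_X,\N_Y)<m_X+m_Y$. If the endpoints are mm-spaces, these constructions produce curves of mm-spaces, provided that the curve given in (c) is one.
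\end{lemma}

\begin{proof}
For (a), let $\lambda=\mu+\nu$. Join the square roots of the two densities by a unit speed great circle arc $u_t\ge0$ in $\mathrm L^2(\lambda)$. Then use \eqref{eq:liftcost} and $\|u_su_s'-u_tu_t'\|=\sqrt2|\sin(t-s)|$. For (b), use the networks $(X\times Y,\gamma,(1-t)\omega_X+t\omega_Y)$ and the bound $\varphi(z)\le z^2$.

For (c), parametrize the given curve as a $1$-Lipschitz map $\beta\mapsto\N_\beta$ on $[0,\ell]$. Write the planar segment from $m_X$ to $m_Ye^{i\ell}$ as $m_te^{i\beta_t}$, and multiply the measure of $\N_{\beta_t}$ by $m_t$. By \eqref{eq:scaling}, the new curve has speed at most $(\dot m^2+m^2\dot\beta^2)^{1/2}$. It is therefore no longer than the segment.

Finally, regard $\bar\mu_X$ and $\bar\mu_Y$ as measures on $X\sqcup Y$, where the kernel between the two parts is a large constant. Then (a) applies with $\theta=\pi/2$. The kernels used here, and in (b) for $0<t<1$, are metrics when $\omega_X$ and $\omega_Y$ are.
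\end{proof}

\subsection{From Discrete Flows to Growth Plans}

Fix $n$, put $t_i=i/n$, and write $\partial_if=f_{t_i}-f_{t_{i-1}}$. A \define{discrete flow} with $n$ steps consists of nonnegative functions $r_{t_i}\in\mathrm L^2(\lambda)$ and kernels $w_{t_i}$, for $0\le i\le n$, with the same endpoint conditions as a flow. Its action is
\begin{equation}\label{eq:discrete}
n\sum_{i=1}^n\iint\Big((\partial_i\rho)^2+\underline\rho_i^2\,\varphi(|\partial_iw|)\Big)\dd\lambda\dd\lambda,
\qquad \underline\rho_i=\min(\rho_{t_{i-1}},\rho_{t_i}).
\end{equation}
The set $P=\{r\in\Hs:\|r\|_\Hs\le1\}$ is compact in the uniform topology, which has the same Borel sets as the $H^1$ topology.

The next lemma follows the pattern of Lisini's lifting of Wasserstein curves~\cite{Lisini} and its conic versions in~\cite{LMS,DST}. The new difficulty is that the intermediate networks have no compactness. We discard their kernels and keep only the profiles and the endpoints.

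\begin{lemma}\label{lem:compact}
Let $0\le\ell<m_X+m_Y$. Suppose that, along a sequence $n\to\infty$, there are discrete flows with $n$ steps and action $\ell_n^2$, where $\limsup\ell_n\le\ell$. Then there is a growth plan $\Lambda$ with $\mathbf S(\Lambda)\le\ell^2$. It can be chosen concentrated on $X\times Y\times P$, with $|\Lambda|\le m_X+2\ell^2/(m_X+m_Y-\ell)$.
\end{lemma}

\begin{proof}
Embed $X$ and $Y$ as Borel subsets of $[0,1]$ and extend the kernels by zero. It suffices to construct $\Lambda$ on $[0,1]^2\times P$. Indeed, almost every point with $x\notin X$ or $y\notin Y$ has $r_0=0$ or $r_1=0$, respectively. The offending coordinate can then be changed without affecting the constraints or the cost.

\emph{Step 1: a limit plan.} Put $m_t=\|r_t\|^2=\|\rho_t\|$. Since $\sum_i|\partial_im|\le\sum_i\|\partial_i\rho\|\le\ell_n$, every $m_{t_i}$ is at least $m_*=(m_X+m_Y-\ell_n)/2$, which is positive for large $n$. The identity
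\begin{equation}\label{eq:tensor}
\|aa'-bb'\|^2=\tfrac12\|a-b\|^2\|a+b\|^2+\tfrac12\big(\|a\|^2-\|b\|^2\big)^2
\end{equation}
and the nonnegativity of the radii give $\|\partial_i\rho\|^2\ge m_*\|\partial_ir\|^2$. Extend $r$ to $[0,1]$ by affine interpolation. Then
\[
\int\|r\|_\Hs^2\dd\lambda\le m_X+\ell_n^2/m_* .
\]
Discard the points with $r\equiv0$, and replace $(r,\lambda)$ by $(r/\|r\|_\Hs,\|r\|_\Hs^2\lambda)$. By homogeneity, the endpoint conditions and the action are unchanged. Now the measures $\Lambda_n=(x,y,r)_\#\lambda$ have bounded mass on the compact space $[0,1]^2\times P$. Along a subsequence they converge weakly to a growth plan $\Lambda$ with the stated mass bound. We treat the two terms of \eqref{eq:discrete} separately along this subsequence.

\emph{Step 2: the growth term.} Let $G_k(f)=2^k\sum_j|f_{j2^{-k}}-f_{(j-1)2^{-k}}|^2$. For $f\in H^1$, this increases to $\int\dot f^2$ as $k\to\infty$. If $\hat\rho$ is the piecewise affine interpolant of $\rho=rr'$ at the times $t_i$, then $G_k(\hat\rho)\le n\sum_i(\partial_i\rho)^2$. For fixed $k$, the function $G_k(rr')$ is continuous on $P^2$. By equicontinuity, $G_k(\hat\rho)-G_k(\rho)\to0$ uniformly on $P^2$. Letting $n\to\infty$ and then $k\to\infty$ gives
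\begin{equation}\label{eq:kin}
\iint\Big(\int_0^1\dot\rho^2\dd t\Big)\dd\Lambda\dd\Lambda\le\liminf_n\;n\sum_i\|\partial_i\rho\|^2 .
\end{equation}

\emph{Step 3: the edge term.} Fix $\kappa,\varepsilon\in(0,1)$ and let $\chi(r)=\min\{1,(\kappa^{-1}\min r-1)_+\}$. We claim that, for all large $n$, everywhere on $Q^2$,
\begin{equation}\label{eq:edge}
n\sum_i\underline\rho_i^2\,\varphi(|\partial_iw|)\ge(1-\varepsilon)^2\,\Delta^2\,W(\rho)\,\chi\chi'.
\end{equation}
We may assume that $\chi\chi'>0$, so that $\kappa^2\le\rho\le2$ and $W(\rho)\le4$. Choose $\eta>0$ with $\varphi(z)\ge(1-\varepsilon)z^2$ on $[0,\eta]$. If some $|\partial_iw|$ exceeds $\eta$, the left side is at least $n\kappa^4\varphi(\eta)$, which is eventually larger than $4\sup\Delta^2$. Otherwise we use
\[
\Delta^2\le\Big(\sum_i|\partial_iw|\Big)^2\le\Big(n\sum_i\underline\rho_i^2|\partial_iw|^2\Big)\Big(\frac1n\sum_i\underline\rho_i^{-2}\Big).
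\]
By equicontinuity, the last factor converges to $1/W(\rho)$ uniformly over the profiles in question. This proves \eqref{eq:edge}.

\emph{Step 4: measurable kernels.} The function $W(rr')\chi\chi'$ is continuous on $P^2$. Since $\chi\le\kappa^{-2}\min(r_0^2,r_1^2)$, the first two marginals of $\chi\Lambda_n$ and of $\chi\Lambda$ are bounded by $\kappa^{-2}\mu_X$ and $\kappa^{-2}\mu_Y$. Approximate the two kernels, in $\mathrm L^1(\mu_X\otimes\mu_X)$ and $\mathrm L^1(\mu_Y\otimes\mu_Y)$, by continuous kernels with the same bounds. This changes the integral of $\Delta^2W\chi\chi'$ by an amount which is small uniformly in $n$. Hence
\[
\iint\Delta^2W\chi\chi'\dd\Lambda_n\dd\Lambda_n\longrightarrow\iint\Delta^2W\chi\chi'\dd\Lambda\dd\Lambda .
\]
Integrate \eqref{eq:edge}, let $n\to\infty$, and then let $\varepsilon,\kappa\to0$. Since $W\chi\chi'$ increases to $W$, we obtain
\[
\iint\Delta^2W\dd\Lambda\dd\Lambda\le\liminf_n\;n\sum_i\iint\underline\rho_i^2\,\varphi(|\partial_iw|)\dd\lambda\dd\lambda .
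\]
Adding \eqref{eq:kin} gives $\mathbf S(\Lambda)\le\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BB}]
Put $L=\GWFR(\N_X,\N_Y)$. By Lemma~\ref{lem:flows}, the infima over flows and over growth plans are equal, and are at least $L^2$.

Choose curves with lengths $L_n\to L$, and cut the $n$th curve into $n$ arcs of equal length. By Lemma~\ref{lem:lifts}(b), the $n+1$ division points have lifts to a common space for which each consecutive cost \eqref{eq:liftcost} is at most $L_n^2/n^2+n^{-3}$. The radii and the pulled back kernels form a discrete flow. Its action is at most $L_n^2+1/n$, because $\underline\rho_i^2\le\rho_{t_{i-1}}\rho_{t_i}$. We have $L<m_X+m_Y$ by Lemma~\ref{lem:curves}, so Lemma~\ref{lem:compact} gives a growth plan of cost at most $L^2$. This plan and its canonical flow attain the two minima.

Given an optimal flow and $s<t$, let $I_1,I_2,I_3$ be the intervals $[0,s]$, $[s,t]$, $[t,1]$. Let $d_j$ be the $\GWFR$ distance between the networks at the ends of $I_j$. Then
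\[
L\le\sum_jd_j\le\sum_j\Big(|I_j|\int_{I_j}g\Big)^{1/2}\le L .
\]
Equality in Cauchy-Schwarz forces $\int_{I_j}g=|I_j|L^2$, and so $d_j=|I_j|L$.

Finally, suppose that $L=0$, and let $\Lambda$ be optimal. Then $\rho$ is constant in time, and by \eqref{eq:tensor} so is almost every profile. It follows that $(x,y)_\#(r_0^2\Lambda)$ couples $\mu_X$ with $\mu_Y$ and has zero distortion.
\end{proof}

\section{Relationship with the Unbalanced Gromov-Wasserstein Divergence}\label{sec:UGW}

\subsection{Global Comparison}

\begin{theorem}[UGW Is Equivalent to the Geodesic Distance]\label{thm:UGW}
For any measure networks $\N_X$ and $\N_Y$,
\[
\tfrac13\,\UGW(\N_X,\N_Y)^2\le\GWFR(\N_X,\N_Y)^2\le3\,\UGW(\N_X,\N_Y)^2 .
\]
\end{theorem}

For the upper bound, we read a competitor for $\UGW$ as a curve which reweights, then moves the edges, then reweights again. For the lower bound, we build a competitor from the smallest share of the total mass that each node holds along a geodesic. The following lemma estimates competitors of this kind.

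\begin{lemma}\label{lem:competitor}
Let $(x,a)$ and $(y,b)$ be lifts of probability networks to $(Q,\lambda)$, and let $p\ge0$ be integrable. Put
\[
\sigma=\int p\dd\lambda,\qquad D=\iint\Delta^2pp'\dd\lambda\dd\lambda,\qquad K=\KL(p\lambda|a^2\lambda)+\KL(p\lambda|b^2\lambda).
\]
Then $\UGW^2\le D+2\sigma K+2(1-\sigma)^2$. If $\sigma>0$, then also $\UGW^2\le D/\sigma+2K$. The integrand of $K$ equals $(a-b)^2$ where $p=ab$. It is at most $2(a-v)^2+2(b-v)^2$ where $p=v^2$ with $0\le v\le\min(a,b)$.
\end{lemma}

\begin{proof}
Let $\gamma=(x,y)_\#(p\lambda)$ and $K_0=\KL(\gamma_X|\mu_X)+\KL(\gamma_Y|\mu_Y)$. Pushforwards decrease $\KL$, so $K_0\le K$. Expanding the divergences of the products gives
\[
\mathbf J(\gamma)=D+2\sigma K_0+2(1-\sigma)^2,\qquad
\mathbf J(\gamma/\sqrt\sigma)=D/\sigma+2K_0-2(\sigma\log\sigma-\sigma+1),
\]
and the last bracket is nonnegative. The claim for $p=ab$ follows by substitution. The claim for $p=v^2$ follows from the inequality $s^2\log s^2-s^2+1\le2(1-s)^2$ on $[0,1]$. To check this, note that the right side minus the left side vanishes at $s=1$ and has derivative $-4(1-s+s\log s)\le0$.
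\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UGW}]
We start with the \textbf{upper bound}. Let $\gamma$ be a probability measure with $\mathbf E(\gamma)<\infty$. Put $\theta_X=\arccos|\sqrt{\gamma_X\bar\mu_X}|$, and define $\theta_Y$ in the same way. Jensen's inequality gives $\KL(\gamma_X|\bar\mu_X)\ge-2\log\cos\theta_X\ge\theta_X^2$, and likewise for $Y$. Concatenating curves of types (a), (b), (a) from Lemma~\ref{lem:curves} joins $\Nb_X$ to $\Nb_Y$ with length at most
\[
\sqrt2\,\theta_X+\dis(\gamma)+\sqrt2\,\theta_Y\le\sqrt{3\mathbf E(\gamma)} .
\]
We may therefore use $\ell=\min\{\sqrt{3\mathbf E(\gamma)},\pi/\sqrt2\}$ in Lemma~\ref{lem:curves}(c). Euler's product for the sine shows that $\sin s\le se^{-s^2/6}$ on $[0,\pi]$. Integrating,
\[
1-\cos\ell\le3\big(1-e^{-\ell^2/6}\big)\le3\big(1-e^{-\mathbf E(\gamma)/2}\big).
\]
Take the infimum over $\gamma$ and compare with \eqref{eq:UGWE}.

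For the \textbf{lower bound}, take an optimal flow and put $m_t=\|r_t\|^2=\|\rho_t\|$. Then $\int|\dot m|\le\GWFR(\N_X,\N_Y)<m_X+m_Y$, so $m$ is bounded away from zero. Let $u_t=r_t/\sqrt{m_t}$. Since $\|u_t\|=1$ and $\rho=m\,uu'$,
\begin{equation}\label{eq:polar}
g=\dot m^2+m^2h,\qquad\text{where}\quad h=2\|\dot u\|^2+\|uu'\dot w\|^2 .
\end{equation}
Put $\ell=\int_0^1\sqrt h\dd t$. The planar curve with radius $m_t$ and angle $\min\{\pi,\int_0^t\sqrt h\}$ has energy at most $\int g$. Hence
\[
\GWFR(\N_X,\N_Y)^2\ge(m_X-m_Y)^2+m_Xm_Y\big(2-2\cos\min(\ell,\pi)\big).
\]
By \eqref{eq:scaling}, it suffices to bound $U\coloneqq\UGW(\Nb_X,\Nb_Y)^2$ by $3(2-2\cos\min(\ell,\pi))$. For $\ell\ge1$ this holds because $U\le2$. For $\ell\le1$ we have $2-2\cos\ell\ge\frac{11}{12}\ell^2$, so it is enough to show that
\begin{equation}\label{eq:goal}
U\le\tfrac52\ell^2 .
\end{equation}

Let $V=\int_0^1|\dot u|\dd t$ and $Z=\int_0^1uu'|\dot w|\dd t$, which are functions on $Q$ and $Q^2$. Minkowski's inequality gives $2\|V\|^2+\|Z\|^2\le\ell^2$. Set $a=u_0$, $b=u_1$ and $v=\min_tu_t$. Then, pointwise,
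\[
(a-v)+(b-v)\le V,\qquad vv'\Delta\le Z .
\]
Apply Lemma~\ref{lem:competitor} with $p=v^2$. We get $D\le\|Z\|^2$ and $K\le2\|V\|^2$. If $\sigma\ge2/5$, the second bound of that lemma gives $U\le\frac52\|Z\|^2+4\|V\|^2$.

Suppose instead that $\sigma<2/5$. Both $\|a-v\|$ and $\|b-v\|$ are at least $1-\sqrt\sigma$, so $2(1-\sqrt\sigma)^2\le\|V\|^2$. The first bound of the lemma then gives
\[
U\le\|Z\|^2+\big(4\sigma+(1+\sqrt\sigma)^2\big)\|V\|^2\le\|Z\|^2+5\|V\|^2 .
\]
In both cases \eqref{eq:goal} follows.
\end{proof}

The curves used for the upper bound consist of mm-spaces whenever their endpoints do. Together with the triangle inequality for $\GWFR$, this yields the following.

\begin{corollary}\label{cor:polygon}
For every $k$ and all networks $\N_0,\dots,\N_k$,
\[
\UGW(\N_0,\N_k)\le3\sum_{i=1}^k\UGW(\N_{i-1},\N_i).
\]
The length metric of $\CGW$ within the class of mm-spaces lies between $\GWFR$ and $3\,\GWFR$, and also between $\UGW/\sqrt3$ and $\sqrt3\,\UGW$.
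\end{corollary}

\subsection{A Common Length Structure}

The constants in Theorem~\ref{thm:UGW} disappear under subdivision. The same limit arises if we alternate between pure reweighting and balanced GW transport. The cost of one such step is
\[
\HGW(\N_X,\N_Y)^2\coloneqq\inf_{\gamma\,:\,\gamma_Y=\mu_Y}\Big(\mathsf H(\mu_X,\gamma_X)^2+\dis(\gamma)^2\Big),
\]
where $\mathsf H(\mu,\nu)^2=|\mu|^2+|\nu|^2-2|\sqrt{\mu\nu}|^2$ is the squared Hellinger distance between $\mu\otimes\mu$ and $\nu\otimes\nu$. For this cost, the next theorem is the GW counterpart of the infimal convolution formula for the WFR distance, which was conjectured in~\cite{LMS} and proved in~\cite{DST}.

\begin{theorem}\label{thm:chains}
Let $\mathsf D$ be any one of $\CGW$, $\UGW$ and $\HGW$. Then
\[
\GWFR(\N_X,\N_Y)^2=\lim_{n\to\infty}\inf\Big\{n\sum_{i=1}^n\mathsf D(\N_{i-1},\N_i)^2\;:\;\N_0=\N_X,\ \N_n=\N_Y\Big\}.
\]
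\end{theorem}

\begin{proof}
Put $L=\GWFR(\N_X,\N_Y)$. For the \textbf{lim-inf inequality}, it suffices to turn each chain into a discrete flow of action at most $n\sum_i\mathsf D(\N_{i-1},\N_i)^2+1/n$. A lower limit smaller than $L^2$ would then contradict Lemma~\ref{lem:compact} and Theorem~\ref{thm:BB}. For $\CGW$, we did this in the proof of Theorem~\ref{thm:BB}. The case of $\UGW$ follows from Lemma~\ref{lem:entropy}, since $L$ does not depend on $\Omega$.

For $\HGW$, choose at each step a nearly optimal $\gamma=\gamma_X(\mathrm dx)k(x,\mathrm dy)$, and apply Lemma~\ref{lem:lifts}(b) to the semi-couplings $(\mu_X(\mathrm dx)k(x,\mathrm dy),\gamma)$. The first relation there gives $\|\partial_i\rho\|=\mathsf H(\mu_X,\gamma_X)$. The second bounds the edge term of that step by $\dis(\gamma)^2$.

For the \textbf{lim-sup inequality}, sample the canonical flow of an optimal growth plan at the times $t_i$, using the given lifts at the two ends. Write $I_i=[t_{i-1},t_i]$. For $\CGW$, the claim follows from Lemma~\ref{lem:flows}(b).

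For $\HGW$, use at step $i$ the image $\gamma$ of $r_{t_i}^2\lambda$. Pushforwards decrease $\mathsf H$, so the chain costs at most
\[
\iint\Big(\int_0^1\dot\rho^2\dd t+\Delta^2\,n\sum_i\rho_{t_i}^2(\partial_i\tau)^2\Big)\dd\lambda\dd\lambda .
\]
We have $\rho_{t_i}\partial_i\tau\le\int_{I_i}\rho\dot\tau+\partial_i\tau\int_{I_i}|\dot\rho|$. This also holds when $\tau$ jumps, because $\rho$ then vanishes somewhere in $I_i$. Since $\sum_i(\partial_i\tau)^2\le1$,
\[
\Big(n\sum_i\rho_{t_i}^2(\partial_i\tau)^2\Big)^{1/2}\le W(\rho)^{1/2}+\Big(\max_i\int_{I_i}\dot\rho^2\Big)^{1/2}.
\]
Dominated convergence bounds the upper limit by $\mathbf S(\Lambda)=L^2$.

For $\UGW$, use the notation of \eqref{eq:polar} and fix $\varepsilon>0$. On $I_i$, let $a=u_{t_{i-1}}$, $b=u_{t_i}$ and $v=\min_{I_i}u$. Let $B_i=\{ab>(1+\varepsilon)v^2\}\subset Q$. Apply Lemma~\ref{lem:competitor} with $p=v^2$ on $B_i$ and $p=ab$ elsewhere. Then $v^2\le p\le(1+\varepsilon)v^2$, and therefore
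\[
nD\le(1+\varepsilon)^2\int_{I_i}\|uu'\dot w\|^2,\qquad
nK\le\int_{I_i}\big(\|\dot u\|^2+\|\mathbf 1_{B_i}\dot u\|^2\big),\qquad
\sqrt\sigma\ge1-\int_{I_i}\|\dot u\| .
\]
The last lower bound tends to one, uniformly in $i$. By \eqref{eq:scaling} and the continuity of $m$, the chain costs at most
\[
\int_0^1\dot m^2+(1+o(1))(1+\varepsilon)^2\Big(\int_0^1m^2h+2\sum_i\int_{I_i}m^2\|\mathbf 1_{B_i}\dot u\|^2\Big).
\]
If $u_t(q)>0$, then for large $n$ the point $(t,q)$ lies outside $\bigcup_iI_i\times B_i$. Also $\dot u=0$ almost everywhere on $\{u=0\}$. Hence the last sum tends to zero by dominated convergence. Now use \eqref{eq:polar} and let $\varepsilon\to0$.
\end{proof}

\section{Properties of Geodesics}\label{sec:geodesics}

\subsection{Semi-Coupling Formulation}

A balanced GW geodesic lives on $X\times Y$~\cite{Sturm}, which makes it computable for finite networks~\cite{CN}. A growth plan may instead divide the mass sent from $x$ to $y$ among many profiles. We call a plan \define{unsplit} if it is concentrated on the graph of a map $R:X\times Y\to\Hs$. If $\gamma$ is its marginal on $X\times Y$, an unsplit plan amounts to a curve of measures $\gamma_t=R_t^2\gamma$ such that $(\gamma_0,\gamma_1)$ is a semi-coupling.

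\begin{theorem}[Sharp Threshold for Splitting]\label{thm:semi}
If $\Delta\le\pi/2$ everywhere, then some optimal growth plan is unsplit. In particular, networks with $k$ and $l$ nodes are then joined by a geodesic of networks with at most $kl$ nodes. For every $M>\pi/2$, there are networks with $\Delta\equiv M$ for which no optimal plan is unsplit.
\end{theorem}

For general $\delta$, the threshold is $\pi\delta$, which is also the distance beyond which WFR geodesics transport no mass. The theorem rests on a convexity property. Although $W(\rho)$ is a concave function of $\rho^2$, the growth term compensates for this when $\theta\le\pi/2$.

\begin{lemma}\label{lem:merge}
Let $\nu\in\Mm(\Hs)$ satisfy $\int\|\rho\|_\Hs^2\dd\nu<\infty$, and put $\bar\rho_t=(\int\rho_t^2\dd\nu)^{1/2}$. Then $\bar\rho\in\Hs$, and
\[
A_\theta(\bar\rho)\le\int A_\theta(\rho)\dd\nu(\rho)\qquad\text{for }0\le\theta\le\pi/2 .
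\]
\end{lemma}

\begin{proof}
Assemble the planar curves of Lemma~\ref{lem:planar} into one $H^1$ curve $\zeta_t$ in the real Hilbert space $\mathrm L^2(\nu;\mathbb C)$. It has norm $\bar\rho_t$ and energy $\int A_\theta\dd\nu$. In particular $\bar\rho\in\Hs$ and $|\dot{\bar\rho}|\le\|\dot\zeta\|$, which proves the claim if $\bar\rho$ has a zero. Otherwise write $\zeta=\bar\rho\,\xi$ with $\|\xi\|=1$. Since $\cos\theta\ge0$,
\[
\langle\zeta_0,\zeta_1\rangle=\cos\theta\int\rho_0\rho_1\dd\nu\le\bar\rho_0\bar\rho_1\cos\theta .
\]
The spherical curve $\xi$ therefore has length at least $\theta$. By Cauchy-Schwarz,
\[
\int_0^1\|\dot\zeta\|^2=\int_0^1\big(\dot{\bar\rho}^2+\bar\rho^2\|\dot\xi\|^2\big)\ge A_\theta(\bar\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Disintegrate a growth plan as $\Lambda=\gamma(\mathrm dx,\mathrm dy)\Lambda_{x,y}(\mathrm dr)$, and set
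\[
R_t(x,y)=\Big(\int r_t^2\dd\Lambda_{x,y}\Big)^{1/2}.
\]
By Lemma~\ref{lem:merge} with $\theta=0$, this defines an unsplit growth plan. Now apply that lemma with $\theta=\Delta$ to the image of $\Lambda_{x,y}\otimes\Lambda_{x',y'}$ under $(r,r')\mapsto rr'$. For this measure $\bar\rho=RR'$. Integrating against $\gamma\otimes\gamma$ shows that the unsplit plan costs at most $\mathbf S(\Lambda)$.

For sharpness, take two one-node networks of mass one, with loop weights $0$ and $M$. By Lemma~\ref{lem:planar}, every unsplit plan costs at least $2-2\cos\min(M,\pi)$. Consider instead the plan with two unit atoms at the profiles
\[
r^\pm_t=\big((1\pm\varepsilon\cos\pi t)/2\big)^{1/2}.
\]
Its canonical flow has mass one at all times. Up to $O(\varepsilon^3)$, its growth term is $\pi^2\varepsilon^2/4$, and
\[
W(r^\pm r^\pm)=\tfrac14\big(1-\tfrac32\varepsilon^2\big),\qquad W(r^+r^-)=\tfrac14\big(1-\tfrac12\varepsilon^2\big).
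\]
The cost is thus $M^2+(\pi^2/4-M^2)\varepsilon^2+O(\varepsilon^3)$, which is less than $M^2$ for small $\varepsilon>0$. Since $\ell=\pi/\sqrt2$ is also admissible, Lemma~\ref{lem:curves}(c) applies with some $\ell<\min(M,\pi)$. Hence $\GWFR^2<2-2\cos\min(M,\pi)$.
\end{proof}

\subsection{The Conic Distance Is Not Geodesic}

\begin{theorem}\label{thm:nogeo}
Let $\N_X$ and $\N_Y$ be mm-spaces. Then $\CGW(\N_X,\N_Y)=\GWFR(\N_X,\N_Y)$ if and only if $\Nb_X$ and $\Nb_Y$ are weakly isomorphic. In every other case, no $\CGW$ geodesic joins them, even through general measure networks.
\end{theorem}

\begin{proof}
If the normalizations are weakly isomorphic, both distances equal $|m_X-m_Y|$, by \eqref{eq:scaling} and Lemma~\ref{lem:curves}(c). Conversely, assume that the distances agree, and let $\Lambda$ be optimal. Put $a=r_0$, $b=r_1$ and $\theta=\min(\Delta,\pi/2)$. By \eqref{eq:liftcost}, \eqref{eq:Omega} and Lemma~\ref{lem:planar},
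\[
\CGW^2\le\iint|aa'-bb'e^{i\theta}|^2\dd\Lambda\dd\Lambda\le\iint A_\theta(rr')\dd\Lambda\dd\Lambda\le\GWFR^2 .
\]
The equality case of Lemma~\ref{lem:planar} shows that, for almost every pair and all $t$,
\begin{equation}\label{eq:rigid}
r_t^2r_t'^2=(1-t)^2a^2a'^2+t^2b^2b'^2+2t(1-t)\,aa'bb'\cos\theta .
\end{equation}
The kernels are continuous, so \eqref{eq:rigid} holds for every pair of points in the support of $\Lambda$. On the diagonal $\theta=0$, and we find that $r_t^2=(1-t)a^2+tb^2$. Substituting this into \eqref{eq:rigid} leaves
\[
(ab'-a'b)^2+2aa'bb'(1-\cos\theta)=0 .
\]
Both masses are positive, so the vanishing of the first term gives $b=ca$ on the support, for a constant $c>0$. The second term then gives $\Delta=0$ wherever $aa'>0$. Thus $(x,y)_\#(a^2\Lambda)/m_X$ is a coupling of $\bar\mu_X$ and $\bar\mu_Y$ with zero distortion.
\end{proof}

The gap can be large. The conic cost charges a bounded amount for each mismatched edge, whereas a curve must either move that edge or reduce the mass of one of its nodes.

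\begin{proposition}\label{prop:gap}
For every $n$, there are finite probability mm-spaces with $\CGW\le n^{-1/2}$ and $\min(\UGW,\GWFR)\ge1/2$. On measure networks, the topology of $\GWFR$ is strictly finer than that of $\CGW$.
\end{proposition}

\begin{proof}
Let $X$ and $Y$ have $n$ and $2n$ points, uniform measures, and all nonzero distances equal to $M$. Under a two-to-one coupling, $\Delta\ne0$ with probability $1/(2n)$. Hence $\CGW^2\le1/n$.

Now let $M\to\infty$. Any limit of measures $\gamma$ with $\mathbf E(\gamma)$ bounded is supported on the graph of a partial bijection. Its two marginals have the same Shannon entropy, which is at most $\log n$. Their $\KL$ divergences from the uniform measures thus add up to at least $\log2$. So $\liminf_M\inf\mathbf E\ge2\log2$, and $\liminf_M\UGW\ge1$ by \eqref{eq:UGWE}. Theorem~\ref{thm:UGW} gives the first claim.

For the second, compare the uniform probability network on $n$ nodes with kernel $n\mathbf 1_{\{x=x'\}}$ to the one-point probability mm-space. Here $\CGW^2\le2/n$. On the other hand, $\dis(\gamma)^2=n^2\sum_x\gamma_X(x)^2\ge n$ for every probability measure $\gamma$. Therefore $\GWFR^2\ge\frac23(1-e^{-n/2})$.
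\end{proof}

\subsection{Curvature}

We use the four-point definition of Alexandrov curvature at least $\kappa$: the three $\kappa$-comparison angles at any point of a quadruple add up to at most $2\pi$ whenever they are defined. A Riemannian manifold which satisfies this condition locally has sectional curvature at least $\kappa$; see~\cite{BBI}.

\begin{theorem}\label{thm:curv}
For no $\kappa\in\R$ does $\GWFR$ have curvature at least $\kappa$. The condition already fails among symmetric two-node networks with mass in $(1/2,2)$.
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the manifold of symmetric networks on $\{1,2\}$ with masses $r_1^2,r_2^2>0$ and weights $w_{ij}\in(0,\pi/2)$. In this proof, subscripts index nodes. Give $\mathcal R$ the Riemannian metric
\[
\sum_{i,j}\big(\mathrm d(r_ir_j)^2+r_i^2r_j^2\,\mathrm dw_{ij}^2\big)
=\mathrm dm^2+2m^2\mathrm d\beta^2+f_{11}^2\mathrm dw_{11}^2+f_{12}^2\mathrm dw_{12}^2+f_{22}^2\mathrm dw_{22}^2 .
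\]
Here $(r_1,r_2)=\sqrt m(\cos\beta,\sin\beta)$, and
\[
f_{11}=m\cos^2\beta,\qquad f_{12}=\sqrt2\,m\sin\beta\cos\beta,\qquad f_{22}=m\sin^2\beta .
\]
By the warped product formulas~\cite{BO}, the $(w_{12},w_{22})$-plane has sectional curvature
\[
-\langle\nabla\log f_{12},\nabla\log f_{22}\rangle=-\frac{1+2\cot2\beta\cot\beta}{m^2}=-\frac{\cot^2\beta}{m^2}.
\]
Given $\kappa$, choose $o\in\mathcal R$ with $m=1$ at which this is less than $\kappa$. Choose $\varepsilon>0$ such that the closed ball of radius $3\varepsilon$ about $o$ is compact and has masses in $(1/2,2)$.

For $p\in\mathcal R$, let $p^M$ be the network obtained by adding $M>0$ to the loop weight $w_{22}$. We claim that, for $p,\tilde p$ within distance $\varepsilon$ of $o$,
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}\GWFR(p^M,\tilde p^M)=d_{\mathcal R}(p,\tilde p).
\end{equation}
The four-point condition passes to limits, so this claim proves the theorem. Every smooth curve in $\mathcal R$ gives a flow whose action is its energy, so $\GWFR(p^M,\tilde p^M)\le d_{\mathcal R}(p,\tilde p)$.

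For the reverse inequality, let $\ell$ be the lower limit of the distances in \eqref{eq:limit}. Take the optimal plans $\Lambda_M$ on $\{1,2\}^2\times P$ produced by Lemma~\ref{lem:compact}. Their masses are bounded, since Lemma~\ref{lem:curves} keeps $\GWFR$ below the sum of the two masses uniformly in $M$. Pass to a weak limit $\Lambda$ along a sequence realizing $\ell$. Both terms of $A_\theta(rr')$ are lower semicontinuous on $P^2$.

Suppose that $x\ne y$. Two points lying over $(x,y)$ have $\Delta\ge M-\pi/2$, so the integral of $W$ over such pairs vanishes in the limit. Hence $\Lambda$-almost every profile over $(x,y)$ has a first zero $t_*$. Replace each such $(x,y,r)$ by the two points
\[
(x,x,r\mathbf 1_{[0,t_*]})\qquad\text{and}\qquad(y,y,r\mathbf 1_{[t_*,1]}).
\]
This preserves the endpoint constraints and the growth term, and $W$ vanishes on every pair that involves a new point. For points lying over the diagonal, $\Delta$ does not depend on $M$. We have thus obtained a growth plan from $p$ to $\tilde p$, lying over the diagonal, of cost at most $\ell^2$.

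By the proof of Theorem~\ref{thm:semi}, we may take this plan to be unsplit. Its canonical flow then consists of symmetric two-node networks. If the flow stays in the ball of radius $3\varepsilon$, it is a curve in $\mathcal R$, and $\ell\ge d_{\mathcal R}(p,\tilde p)$. If it leaves that ball, then $\ell\ge2\varepsilon\ge d_{\mathcal R}(p,\tilde p)$. This proves \eqref{eq:limit}.
\end{proof}

\begin{remark}
We do not claim that the constant $\sqrt3$ in \eqref{eq:introUGW} is optimal. The geodesics of Theorem~\ref{thm:BB} are curves of measure networks. Corollary~\ref{cor:polygon} determines the length metric within mm-spaces up to a constant factor, but we do not know whether shortest curves exist in that smaller class.
\end{remark}

\end{document}
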